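\documentclass[aps,prapplied,onecolumn,notitlepage,longbibliography]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=magenta,urlcolor=magenta]{hyperref}

\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\IPC}{C_{\mathrm{ip}}}
\newcommand{\IC}{C_{\mathrm{i}}}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Capacity Laws for Nonlinear Reservoirs across the Edge of Chaos}
\author{Claude}
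\date{Autonomous unpublished manuscript}


\begin{abstract}
The readout rank of a noisy reservoir is shared between an information-processing capacity $\IPC$ and an innovation capacity $\IC$, and for linear-Gaussian dynamics the shares are known explicitly. We determine them, up to constant factors, for controllable nonlinear reservoirs driven by white input in a thermal bath. The class includes the damped Duffing oscillator at any strength of nonlinearity and strongly connected phase-oscillator networks with a single input. One number governs the answer: a root $\nu$ of the moment Lyapunov exponent, which is negative in the ordered phase, zero at the edge of chaos and positive beyond it. With $n$ state variables at temperature $T$, capacity saturates at $T^{-n/2}$ features. Below that size the best $d$ features give $\IPC\asymp d$ in the ordered phase and $\IPC\asymp d^{\,1-\nu/n}$ in the chaotic phase, with an explicit logarithmic law at the edge. At zero temperature the total capacity is either zero or infinite. For a fixed readout, the linear-Gaussian law $\IC\asymp T$ holds exactly when $\nu<-2$, and it gives way to $\IC\asymp T^{|\nu|/2}$ before chaos begins. All of these laws follow from a two-sided pointwise bound, uniform in $T$, on the joint density of two replicas that share their input.
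\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Physical reservoirs, from driven resonators to networks of coupled oscillators, compute by letting an input stir a nonlinear medium and fitting a linear readout to the response. The medium also feels thermal noise and may be chaotic, so two runs with the same input need not agree. Polloreno~\cite{polloreno2026} expressed the resulting loss as a conservation law. The information-processing capacity $\IPC$~\cite{dambre2012} and an innovation capacity $\IC$, which scores the tasks orthogonal to the input history, add up to the rank of the readout covariance.

The conservation law does not say how the rank is divided. Reference~\cite{polloreno2026} computes the division for linear-Gaussian circuits. For a Duffing oscillator it fits a covariance correction that is polynomial in the temperature. The main questions about nonlinear reservoirs are therefore left open. How fast does capacity grow as features are added? Where does temperature stop the growth? What happens at and beyond the edge of chaos?

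We answer these questions for smooth reservoirs with $n$ state variables, under a controllability condition that we verify for two standard models. Let $\zeta_t$ be an infinitesimal perturbation of the driven reservoir at zero temperature, and set
\begin{equation}
\label{eq:Lambda}
\Lambda(\theta):=\lim_{t\to\infty}\frac1t\log\E|\zeta_t|^{\theta},\qquad \lambda:=\Lambda'(0).
\end{equation}
Thus $\lambda$ is the top conditional Lyapunov exponent. If $\lambda\neq0$, let $\nu$ be the nonzero solution of $\Lambda(-\nu)=0$, which has the sign of $\lambda$. If $\lambda=0$, let $\nu=0$. Put
\begin{equation}
\label{eq:dstar}
d_T:=T^{-n/2},\qquad d_*:=\min\{d,d_T\}.
\end{equation}
We prove that the largest capacity of $d$ features of the state, measured over a fixed dynamic range, is
\begin{equation}
\label{eq:main}
\IPC^*(d,T)\ \asymp\
\begin{cases}
d_*, & \nu<0\quad\text{(ordered)},\\[2pt]
d_*\,\dfrac{\log(2d_T/d_*)}{\log d_T}, & \nu=0\quad\text{(edge of chaos)},\\[8pt]
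d_*^{\,1-\nu/n}, & 0<\nu<n\quad\text{(chaotic)},
\end{cases}
\end{equation}
with constants independent of $d$ and of small $T$. The only remaining case is $\nu=n$. It occurs exactly when the dynamics preserves a fixed volume for every input, and then the capacity vanishes at $T=0$.

Chaos therefore slows the growth of capacity but does not stop it. By the conservation law, almost all of the rank of a large chaotic readout is innovation. At the edge of chaos, the saturated capacity falls short of that in the ordered phase by a factor $\log(1/T)$. For a fixed smooth readout, such as the state coordinates, we prove
\begin{equation}
\label{eq:main-fixed}
\IC(T)\ \asymp\
\begin{cases}
T, & \nu<-2,\\
T\log(1/T), & \nu=-2,\\
T^{|\nu|/2}, & -2<\nu<0,\\
1/\log(1/T), & \nu=0,\\
1, & \nu>0.
\end{cases}
\end{equation}
Only the first line agrees with the linear-Gaussian rule.

The spectrum behind \eqref{eq:main} appears in reservoir computing as the consistency spectrum of Lymburn, J\"ungling and co-workers~\cite{lymburn2019,jungling2021}, who measured it by replica tests on both sides of the edge of chaos, and as the eigentask spectrum of Hu \emph{et al.}~\cite{hu2023}; see also~\cite{kotoku2026}. These works express capacity through covariance matrices. Our aim is to derive the spectrum from the dynamics.

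The closest mathematical result is due to Baxendale and Stroock~\cite{baxendale1988}; see also~\cite{lejan1985,baxendale1991}. For stochastic flows on compact manifolds without independent noise, they showed that the stationary off-diagonal mass within distance $r$ of the diagonal is of order $r^\nu$ when $\lambda>0$. The exponent $\nu$, the homogeneous eigenfunctions that we use, and synchronization at $T=0$ when $\lambda\le0$ all come from this line of work. That weak independent noise cuts off such a power law is familiar in physics~\cite{pikovsky1992,balkovsky2001}, and Lyapunov functions that are uniform in the noise have been built for incompressible flows~\cite{bedrossian2021}. Estimates of mass do not control an arbitrary readout, which may be adapted to the dynamics. The new analytic result here is a two-sided bound on the replica density itself, with bounds on all of its derivatives in one replica. It is uniform in $T$, holds in all three phases, and allows a noncompact state space and a single input channel.

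Section~\ref{sec:example} solves a family of reservoirs exactly. Section~\ref{sec:model} sets up the general model and verifies the hypotheses for Duffing and oscillator-network reservoirs. Section~\ref{sec:replica} proves the density bound, and Sec.~\ref{sec:laws} derives \eqref{eq:main} and \eqref{eq:main-fixed}. Appendix~\ref{app:assumptions} contains the hypotheses, the standard results that we quote, and two auxiliary lemmas.

\section{An exactly solvable example}
\label{sec:example}

Let $n$ phases $s_j\in\R/2\pi\Z$ obey
\begin{equation}
\label{eq:example}
ds_j=\sum_{k=1}^n\big(\cos s_k\,dU_{jk}+\sin s_k\,dU'_{jk}\big)+\sqrt{2T}\,dW_j ,
\end{equation}
where the inputs $U,U'$ and the thermal noise $W$ are independent Brownian motions and $T>0$. The It\^o and Stratonovich readings agree. Run two copies $x,y$ with the same input and independent thermal noise. The difference $z=y-x$ is a diffusion with generator $a(z)\Delta$, where
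\begin{equation}
a(z)=2T+\sum_{k=1}^n(1-\cos z_k).
\end{equation}
The pair is translation invariant, so its stationary density is proportional to $1/a(y-x)$.

The fraction of a feature's variance that the input explains is the correlation of that feature between the two copies. Here the Fourier modes $e^{\ii\xi\cdot s}$, $\xi\in\Z^n$, diagonalize this correlation, with eigenvalues
\begin{equation}
\gamma(\xi)=\int \frac{e^{\ii\xi\cdot z}}{a(z)}\,dz\Big/\int\frac{dz}{a(z)} .
\end{equation}
This is a ratio of lattice Green functions. It equals the probability that a simple random walk on $\Z^n$, jumping at rate $n$ and killed at rate $2T$, ever visits $\xi$. The total capacity $\sum_{\xi\ne0}\gamma(\xi)$ is therefore the expected number of sites, other than the origin, that the walk visits. It is of order $T^{-1/2}$ for $n=1$, of order $T^{-1}/\log(1/T)$ for $n=2$, and of order $T^{-1}$ for $n\ge3$.

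At $T=0$ an infinitesimal separation has generator $\frac12|\zeta|^2\Delta$. Hence $\Lambda(\theta)=\theta(\theta+n-2)/2$ and $\nu=n-2$, and the three rates are the three lines of \eqref{eq:main}. In this family the onset of chaos coincides with the transience of the walk. We now show that the same laws hold without any symmetry.

\section{Computing Capacity from Replicas}
\label{sec:model}

\subsection{Model and capacity spectrum}

Let $\M$ be $\TT^n=(\R/2\pi\Z)^n$ or $\R^n$, with $n\ge2$. The reservoir state obeys
\begin{equation}
\label{eq:sde}
ds=V_0(s)\,dt+\sum_{j=1}^qV_j(s)\circ dU^j+\sqrt{2T}\sum_iB_i\,dW^i,\qquad 0\le T\le1 .
\end{equation}
The $V_j$ are smooth vector fields, the $B_i$ are finitely many constant vectors, and $U,W$ are independent Brownian motions. The input is the white noise $\dot U$, the continuous-time form of the independent inputs used to define $\IPC$.

Assumptions~\ref{asmp:control} and~\ref{asmp:confine} are in force throughout. The first says that the input can steer two distinct states, or a state and a tangent vector, and that every input channel carries thermal noise. The second confines the state when $\M=\R^n$. Constants $c,C$ and those implied by $\asymp$ may depend on the reservoir and on fixed compact sets. They never depend on $T$, on the number of features, or on a length scale.

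Equation~\eqref{eq:sde} has a unique stationary density $m_T$, and we work with the stationary solution. Let $\mu$ be the law of $s_0$ conditioned on the input history $\mathscr F^{\rm in}_0$. A \emph{replica pair} $(x,y)$ consists of two solutions with the same $U$ and independent copies of $W$. Future input is independent of $\mu$, so
\begin{equation}
\pi_T:=\E[\mu\otimes\mu]
\end{equation}
is a stationary law of the pair. For $\phi\in L^2(m_T)$ define
\begin{equation}
\label{eq:Q}
Q_T(\phi):=\E\big[\E[\phi(s_0)\mid\mathscr F_0^{\rm in}]^2\big]=\int\phi(x)\phi(y)\,d\pi_T .
\end{equation}
If $\{\phi_k\}$ is an orthonormal basis for the span of the centered features, the trace formulas of~\cite{polloreno2026} read
\begin{equation}
\label{eq:capacities}
\IPC=\sum_kQ_T(\phi_k),\qquad
\IC=\frac12\sum_k\int\big(\phi_k(x)-\phi_k(y)\big)^2\,d\pi_T .
\end{equation}

\begin{definition}[Capacity spectrum]
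Fix a window $\Omega$, equal to the whole torus or to a closed cube in $\R^n$. Let $\mathcal H\subset L^2(m_T)$ consist of the functions that are constant outside $\Omega$. Let $1=\gamma_0\ge\gamma_1\ge\cdots$ be the min-max values of $Q_T$ on $\mathcal H$. By Ky Fan's principle, the supremum of $\IPC$ over readouts with $d$ features in $\mathcal H$ is
\begin{equation}
\IPC^*(d,T):=\gamma_1+\dots+\gamma_d .
\end{equation}
\end{definition}

The window models a detector with finite dynamic range. Inside it the features are arbitrary, and they may depend on the reservoir and on $T$.

\subsection{The linearized pair}

In the coordinates $(x,z)$, $z=y-x$, the pair has generator
\begin{equation}
\label{eq:L}
L=\bar V_0+\frac12\sum_{j\ge1}\bar V_j^2+T\sum_i\big[(B_i\cdot\partial_x-B_i\cdot\partial_z)^2+(B_i\cdot\partial_z)^2\big],
\end{equation}
where $\bar V_j=V_j(x)\cdot\partial_x+(V_j(x+z)-V_j(x))\cdot\partial_z$. Its linearization at $T=0$ is the diffusion $(x_t,\zeta_t)$ on $\M\times(\R^n\setminus\{0\})$ with generator
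\begin{equation}
\label{eq:Lhat}
\hat L=\hat V_0+\frac12\sum_{j\ge1}\hat V_j^2,\qquad
\hat V_j=V_j(x)\cdot\partial_x+(DV_j(x)\zeta)\cdot\partial_\zeta .
\end{equation}
Lemma~\ref{lem:phase} shows that $\Lambda$, $\lambda$ and $\nu$ are well defined for this process. We write $G(h):=\frac12L(h^2)-hLh\ge0$, so that
\begin{equation}
\label{eq:chain}
L\Phi(h)=\Phi'(h)\,Lh+\Phi''(h)\,G(h).
\end{equation}
The corresponding quantity for $\hat L$ is $\hat G(h)=\frac12\sum_{j\ge1}(\hat V_jh)^2$.

\subsection{Duffing reservoir}

The next two proofs use the module $\mathcal I$ of brackets defined before Assumption~\ref{asmp:control}. Our first example is the oscillator studied in~\cite{polloreno2026}, with the input applied directly instead of on a carrier.

\begin{proposition}[Duffing oscillator]
\label{prop:duffing}
Let $\delta,\beta>0$, $\alpha\in\R$ and $\alpha_s,\alpha_n\ne0$. The reservoir
\begin{equation}
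\ddot s_1+\delta\dot s_1+\alpha s_1+\beta s_1^3=\alpha_s\dot U+\alpha_n\sqrt T\,\dot W,\qquad s_2=\dot s_1,
\end{equation}
satisfies Assumptions~\ref{asmp:control} and~\ref{asmp:confine}.
\end{proposition}

\begin{proof}
Take $H=1+\frac12s_1^2+\varepsilon s_1s_2+\frac12s_2^2+\frac\beta4s_1^4$ with $0<\varepsilon<\min\{1,\delta\}$. This function is convex, and
\[
V_0H=-(\delta-\varepsilon)s_2^2-\varepsilon\beta s_1^4+O(|s_1s_2|+s_1^2)\le C-cH .
\]
Also $(\partial_2H)^2\le CH$, $\partial_2^2H=1$, and the derivatives of $V_0$ are $O(1+s_1^2)$. This gives Assumption~\ref{asmp:confine}.

Describe a pair at $T=0$ by its midpoint $\bar s$ and difference $z$. Then
\begin{equation}
\label{eq:duff-diff}
\dot z_1=z_2,\qquad
\dot z_2=-\delta z_2-\big(\alpha+3\beta\bar s_1^2+\tfrac{\beta}{4}z_1^2\big)z_1 .
\end{equation}
The linearized pair obeys the same equation without the term $\frac\beta4z_1^2$, and the following argument covers both.

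Let $Y_0$ be the drift. The module $\mathcal I$ contains $\partial_{\bar s_2}$ and, after one bracket with $Y_0$, also $\partial_{\bar s_1}$. Bracketing $Y_0$ twice with $\partial_{\bar s_1}$ shows that it contains $E=z_1\partial_{z_2}$. From $[E,Y_0]$ we obtain $D=z_1\partial_{z_1}-z_2\partial_{z_2}$. These fields span wherever $z_1\ne0$. Where $z_1=0$ we have $D=-z_2\partial_{z_2}$, and the $\partial_{z_1}$ component of $[D,Y_0]$ is $-2z_2\ne0$. So $\mathcal I$ spans whenever $z\neq0$.

The input can make $\bar s_1$ follow any smooth path with the given initial data. Such paths, with arbitrary final data, approximate any step function boundedly and in $L^1$. It therefore suffices to steer \eqref{eq:duff-diff} using step functions $\bar s_1$. For $c\in\R$, hold $3\beta\bar s_1^2=\omega^2$ for a time $2\pi/\omega-c/\omega^2$. By the explicit solution of the damped harmonic oscillator, with the remaining terms treated as a bounded force, the resulting map tends to $(z_1,z_2)\mapsto(z_1,z_2+cz_1)$ as $\omega\to\infty$. Hence $z_2$ can be set at will when $z_1\ne0$. A large $z_2$ carries $z_1$ to any prescribed nonzero value, after which $z_2$ can be set again. A point with $z_1=0\ne z_2$ leaves that axis at once. The reachable set is therefore dense.
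\end{proof}

\subsection{Oscillator-network reservoir}

\begin{proposition}[Phase oscillators with one input]
\label{prop:network}
Consider on $\TT^n$ the reservoir
\begin{equation}
\dot s_j=\omega_j+h_j\sin s_j+\sum_{k\ne j}K_{jk}\sin(s_k-s_j+\alpha_{jk})+a_j\dot U+\sqrt{2T}\,\dot W_j .
\end{equation}
Suppose that every $h_j\ne0$, that the directed graph $\{K_{jk}\ne0\}$ is strongly connected, and that $a_1,\dots,a_n$ are rationally independent. Then Assumption~\ref{asmp:control} holds.
\end{proposition}

\begin{proof}
Bracketing with $V_1=a$ multiplies the Fourier term of $V_0$ at frequency $\xi$ by $\ii\,\xi\cdot a$. These multipliers are distinct. The complexification of $\mathcal I$ therefore contains each nonconstant Fourier term, and hence the Lie algebra $\mathfrak g$ that these terms generate.

The algebra $\mathfrak g$ contains $e^{\pm\ii s_j}\partial_j$ and so $\partial_j$. If $K_{jk}\ne0$, it contains $e^{\ii(s_k-s_j)}(c\,\partial_j+c'\partial_k)$ with $c\ne0$. Successive brackets with $e^{\ii s_k}\partial_k$, $e^{-\ii s_k}\partial_k$ and $e^{\ii s_j}\partial_j$ turn this into a nonzero multiple of $e^{\ii s_k}\partial_j$. For distinct $j,k,l$,
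\[
\big[[e^{-\ii s_j}\partial_j,e^{\ii s_k}\partial_j],e^{\ii s_j}\partial_l\big]=-e^{\ii s_k}\partial_l .
\]
Strong connectivity now gives $\partial_j,\ \cos s_k\,\partial_j,\ \sin s_k\,\partial_j\in\mathfrak g$ for all $j,k$. A combination of $1$, $\cos$ and $\sin$ can have arbitrary values at two distinct points of the circle, or an arbitrary value and derivative at one point. This proves both spanning conditions.

Short strong inputs approximate every translation, since the line through $a$ is dense. Conjugating and composing, we can approximate in $C^1$ the flow of any positive combination of translates of $V_0-\omega$. The translates by any coset of $(2\pi/3)\Z^n$ sum to zero. The positive combinations thus form a linear space, which is spanned by the real and imaginary parts of the nonconstant Fourier terms. By Chow's theorem these flows act transitively on the two connected spaces in Assumption~\ref{asmp:control}.
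\end{proof}

The same spanning argument and Chow's theorem apply to \eqref{eq:example} for $n\ge2$.

\section{Replica Separation}
\label{sec:replica}

The natural distance between replicas is
\begin{equation}
\varrho=\varrho(x,y):=\sqrt{|x-y|^2+T}.
\end{equation}
Let $\pi$ be any stationary probability law of the pair. By hypoellipticity it has a smooth density $p$ on $\{\varrho>0\}$. We first show that $p$ is comparable to a function of $\varrho$ alone. We then identify that function through a quantity that is almost conserved from one scale to the next.

\begin{lemma}[Harnack inequality at every scale]
\label{lem:harnack}
For each compact $K\subset\M$ and each integer $l\ge0$ there is a constant $C$, independent of $T$ and $\pi$, such that
\begin{equation}
\label{eq:harnack}
|\nabla_y^lp(x,y)|\le C\varrho(x,y)^{-l}\,p(x',y')
\end{equation}
whenever $x,y,x',y'\in K$ and $0<\frac12\varrho(x,y)\le\varrho(x',y')\le2\varrho(x,y)$.
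\end{lemma}

\begin{proof}
Suppose that \eqref{eq:harnack} fails with $C\to\infty$ along a sequence of temperatures, laws and marked pairs $(x,y)$, $(x',y')$. Put $r=\varrho(x,y)$. Passing to a subsequence, we may assume that $r$ and $T$ converge and that $T/r^2\to\tau\in[0,1]$.

If $\lim r>0$, keep the original coordinates. The vector fields converge to those of the pair at the limiting temperature. Let $\mathcal M$ be $\M^2$, with the diagonal removed if that temperature is zero.

If $r\to0$, use the coordinates $(x,\zeta)$ with $\zeta=z/r$. Then $\bar V_j\to\hat V_j$ and the thermal fields tend to $\pm\sqrt{2\tau}\,B_i\cdot\partial_\zeta$, in $C^\infty_{\rm loc}$. Let $\mathcal M$ be $\M\times\R^n$, with $\{\zeta=0\}$ removed if $\tau=0$.

In all four cases the limiting diffusion is controllable on $\mathcal M$, by Assumption~\ref{asmp:control} or Lemma~\ref{lem:thermal}. Along a further subsequence both marked points converge in $\mathcal M$. Indeed, when a set was removed we have $T/r^2\to0$, so both separations are comparable to $r$.

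Let $\mathcal K\subset\mathcal M$ be compact and let $O\subset\mathcal M$ be nonempty, open and relatively compact. By the support theorem, the limiting diffusion started in $\mathcal K$ has positive probability of following a compact tube into $O$ and staying there for a while. This persists for nearby starting points and nearby vector fields. By compactness there are $t_0,c>0$ such that, far enough along the sequence, the pair started anywhere in $\mathcal K$ spends expected time at least $c$ in $O$ before $t_0$. Stationarity gives
\begin{equation}
\label{eq:mass-comparison}
c\,\pi(\mathcal K)\le t_0\,\pi(O).
\end{equation}

Multiply each $\pi$ by a constant so that a fixed compact neighborhood of the limiting marked points has mass one. This is possible because the left side of \eqref{eq:harnack} is nonzero. By \eqref{eq:mass-comparison}, the masses are then bounded above on every compact set and below on every nonempty open set. By (F1) in Appendix~\ref{app:assumptions}, a subsequence of the densities converges in $C^\infty_{\rm loc}$ to a solution $p_\infty\ge0$ of the limiting stationary equation. It vanishes on no open set, so by (F2) it vanishes nowhere. The derivatives at the first marked point thus stay bounded, while the value at the second stays bounded below. This is a contradiction.
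\end{proof}

For $r>0$ with $\sqrt T\le r\le1$, define the mass at scale $r$ by
\begin{equation}
M(r):=r^n\,p\big(0,\sqrt{r^2-T}\,e_1\big),
\end{equation}
and put $D_r:=\varrho/r+r/\varrho$. A bounded number of applications of Lemma~\ref{lem:harnack}, in a ball containing $K$, moves any pair in $K^2$ to the segment used in this definition. Each further doubling of the scale along the segment costs a factor that does not depend on $K$. Hence there is an exponent $A\geq0$, independent of $K$, with
\begin{equation}
\label{eq:chained}
C_K^{-1}D_r^{-A}\,r^{-n}M(r)\ \le\ p\ \le\ C_KD_r^{A}\,r^{-n}M(r)\qquad\text{on }K^2\cap\{\varrho>0\}.
\end{equation}

We also need to control distant states separately on each scale. Let $H$ be the function in Assumption~\ref{asmp:confine} and put $\bar H=H(x)+H(y)$. Call a function \emph{tempered} if it is $O(e^{\varepsilon\bar H})$ for every $\varepsilon>0$, or $O(e^{\varepsilon H})$ if it involves one state only. Polynomials are tempered, as are sums and products of tempered functions. On the torus, tempered means bounded.

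\begin{lemma}[Moments on each scale]
\label{lem:moments}
For every tempered $\Theta\ge0$ there is a constant $C_\Theta$ such that, for all $T$, $\pi$ and $r$ as above,
\begin{equation}
\int_{\{D_r\le\Theta\}}\Theta\,d\pi\le C_\Theta\,M(r).
\end{equation}
\end{lemma}

\begin{proof}
Put $a=A+n+1$. By \eqref{eq:chained}, for every compact $K$,
\begin{equation}
\label{eq:compact-part}
\int_{K^2}D_r^{-a}\,d\pi\le C_Kr^{-n}M(r)\int_{\R^n}\min\{1,(r/|z|)^{n+1}\}\,dz\le C_K'M(r).
\end{equation}
This settles the case of the torus.

On $\R^n$ put $F=e^{\varepsilon\bar H}D_r^{-a}$. Since $H$ is convex, Assumption~\ref{asmp:confine} gives $|V_0(y)-V_0(x)|\le C\bar H^{1/2}|z|$. Together with $T\le\varrho^2$, this shows that $|L\log\varrho|\le C\bar H^{1/2}$ and $G(\log\varrho)\le C$. The same bounds hold for $\log D_r$, uniformly in $r$. Therefore
\[
\frac{LF}{F}=L\log F+G(\log F)\le\varepsilon(C-c\bar H)+C\varepsilon^2\bar H+C\bar H^{1/2}.
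\]
For a fixed small $\varepsilon$, the right side is at most $-1$ outside a fixed compact set $K^2$. Thus $LF\le-F+C\,\mathbf 1_{K^2}D_r^{-a}$. The usual Lyapunov bound for stationary laws and \eqref{eq:compact-part} give $\int F\,d\pi\le CM(r)$. On $\{D_r\le\Theta\}$ we have $\Theta\le\Theta^{a+1}D_r^{-a}\le C_\Theta F$.
\end{proof}

\begin{theorem}[Replica density]
\label{thm:replica}
Suppose that $0<T\le1$, or that $T=0$ and $\nu>0$. Put $Z_T:=\int_{\sqrt T}^2v^{\nu-1}\,dv$. Then $\pi_T$ has a density $p_T$, its scale masses satisfy $M(r)\asymp r^\nu/Z_T$, and on every compact set
\begin{equation}
\label{eq:replica}
p_T(x,y)\asymp\frac{(|x-y|^2+T)^{(\nu-n)/2}}{Z_T},\qquad
|\nabla_y^lp_T|\le C_l\,\frac{\varrho^{\nu-n-l}}{Z_T},\qquad m_T\asymp1 .
\end{equation}
If $T=0$ and $\nu\le0$, then $\pi_0$ is carried by the diagonal.
\end{theorem}

\begin{proof}
We first show that every stationary law $\pi$ with $p\not\equiv0$ satisfies
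\begin{equation}
\label{eq:power}
M(r)\asymp r^\nu M(1).
\end{equation}
By \eqref{eq:chained}, $M$ is positive and it is enough to compare scales in $[\sqrt T,r_0]$, for a small constant $r_0$.

Let $f(x,z)=\log|z|+\chi(x,z/|z|)$ be the function from Lemma~\ref{lem:phase}, which satisfies $\hat Lf=\nu\hat G(f)$. Fix a smooth $b\ge0$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. For $r=e^u\in[\sqrt T,r_0]$ define
\begin{equation}
\label{eq:J}
J(u):=\int b(f-u)\,e^{-\nu f}\,G(f)\,d\pi .
\end{equation}
On the torus, $f$ is defined for $0<|z|<1$, and $r_0$ is so small that the band $\{|f-u|\le1\}$ lies well inside this set.

\emph{Estimates on the band.} On the band, $|z|/r$ and $r/|z|$ are at most $e^{1+|\chi|}$, which is tempered. A derivative of $f$ of order one or two, with $l$ differentiations in $z$, is at most a tempered function times $|z|^{-l}$. Moreover $\bar V_j-\hat V_j=R_j\cdot\partial_z$, where $R_j$ vanishes to second order at $z=0$. On $\R^n$ we have $R_j=0$ for $j\ge1$ and $|R_0|\le C\bar H^{1/2}|z|^2$. Comparing \eqref{eq:L} with \eqref{eq:Lhat}, we find a tempered $\Theta$, independent of $r$ and $T$, such that on the band
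\begin{equation}
\label{eq:band}
D_r\le\Theta,\qquad G(f)\le\Theta,\qquad |Lf-\nu G(f)|\le\Theta\,\big(r+T/r^2\big).
\end{equation}

\emph{Size of $J$.} Lemma~\ref{lem:moments} gives $J(u)\le Cr^{-\nu}M(r)$. The function $\hat G(f)$ depends only on $(x,z/|z|)$ and is not identically zero, so it is at least some $c>0$ on a relatively compact open set $S'$ of such points. Consider the pairs with $(x,z/|z|)\in S'$ and $|f-u|\le\frac12$. They fill a volume of order $r^n$ and have $\varrho\asymp r$, so $p\asymp r^{-n}M(r)$ there. For small $r_0$ they also satisfy
\[
G(f)\ge\frac12\sum_{j\ge1}(\bar V_jf)^2=\hat G(f)+O(r)\ge c/2 .
\]
Hence
\begin{equation}
\label{eq:J-size}
J(u)\asymp r^{-\nu}M(r).
\end{equation}

\emph{Variation of $J$.} Choose $\Phi$ with $\Phi'(v)=e^{-\nu v}b(v-u)$. Then $\Phi(f)$ extends, by constants, to a smooth bounded function on $\M^2$. By \eqref{eq:chain},
\[
L\Phi(f)=e^{-\nu f}\big[b(f-u)\,(Lf-\nu G(f))+b'(f-u)\,G(f)\big].
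\]
Both terms are $\pi$-integrable by \eqref{eq:band} and Lemma~\ref{lem:moments}, so stationarity gives $\int L\Phi(f)\,d\pi=0$. The same bounds allow us to differentiate \eqref{eq:J} under the integral. We obtain
\begin{equation}
J'(u)=\int b(f-u)\,e^{-\nu f}\,\big(Lf-\nu G(f)\big)\,d\pi .
\end{equation}
Now \eqref{eq:band}, Lemma~\ref{lem:moments} and \eqref{eq:J-size} yield
\begin{equation}
\label{eq:almost-conserved}
|(\log J)'(u)|\le C\big(e^u+Te^{-2u}\big).
\end{equation}
The integral of the right side over $\log\sqrt T\le u\le\log r_0$ is bounded independently of $T$. So $J$ varies by a bounded factor over the whole range, and \eqref{eq:J-size} proves \eqref{eq:power}.

\emph{Normalization.} By \eqref{eq:chained} and \eqref{eq:power},
\begin{equation}
\label{eq:shape}
p\asymp M(1)\,\varrho^{\nu-n}\qquad\text{on compact sets.}
\end{equation}
If $T=0$ and $\nu\le0$, this is not integrable near the diagonal. Then $p\equiv0$, which is the last claim of the theorem.

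In the other cases, note that $\int\bar H\,d\pi_T\le C$, so a fixed compact set $K^2$ has mass at least $\frac12$. Also $\int_{K^2}\varrho^{\nu-n}\asymp Z_T$. Provided that $\pi_T\{\varrho=0\}=0$, we get $M(1)\asymp1/Z_T$ and the first estimate in \eqref{eq:replica}. Lemma~\ref{lem:harnack} gives the second. Integrating in $y$ gives $m_T\ge c$, and (F1) applied to a single replica gives $m_T\le C$.

It remains to show that $\pi_0$ gives no mass to the diagonal when $\nu>0$. Let $\phi$ be continuous with compact support. Conditioning only on the input during $[-t,0]$ in \eqref{eq:Q} gives a lower bound for $Q_T(\phi)$, which increases to $Q_T(\phi)$ as $t\to\infty$. For fixed $t$ this bound is continuous at $T=0$, because solutions depend continuously on $T$ and $m_T\to m_0$ weakly by tightness and uniqueness. Hence $Q_0(\phi)\le\liminf_{T\to0}Q_T(\phi)$. Choose finitely many such functions $0\le\phi_k\le1$, with supports of diameter at most $r$ and bounded overlap, such that $\sum_k\phi_k^2\ge1$ on a given compact set $K$. By the case $T>0$,
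\[
\pi_0\{x=y\in K\}\le\sum_kQ_0(\phi_k)\le\liminf_{T\to0}\sum_kQ_T(\phi_k)\le Cr^\nu .
\]
Let $r\to0$.
\end{proof}

\begin{corollary}[The conservative case]
\label{cor:conservative}
We always have $\nu\le n$. Equality holds if and only if there is a smooth positive probability density $m$ with $\dv(mV_j)=0$ for $j=0,\dots,q$. In that case every readout has $\IPC=0$ at $T=0$.
\end{corollary}

\begin{proof}
For $T>0$ the kernel $p_T$ is continuous and positive semidefinite, so $p_T(x,y)^2\le p_T(x,x)\,p_T(y,y)$. Taking $|x-y|=1$ gives $1\le CT^{\nu-n}$. Hence $\nu\le n$.

If $m$ exists, the zero-temperature flow preserves it for every input. Then $m_0=\mu=m$, so $\IPC=0$. Moreover $\pi_0=m\otimes m$, and \eqref{eq:shape} forces $\nu=n$.

Conversely, let $\nu=n$ and $T=0$. Summing Lemma~\ref{lem:moments} over scales gives $\pi_0\{|z|\le r\}\le Cr^n$. Thus $\E\sum_I\mu(I)^2/|I|$ is bounded over all fine dyadic partitions into cubes $I$, and $\mu$ has a density $\rho$ with $\E\int\rho^2<\infty$. Since $\E H(s_0)<\infty$, the differential entropy $h(s_0)$ is bounded above. By Jensen's inequality, the mutual information with the input history satisfies
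\[
I(s_0;\mathscr F^{\rm in}_0)\le h(s_0)+\log\E\int\rho^2<\infty .
\]
Given the input $U_{[0,t]}$ during $[0,t]$, the state $s_t=\varphi_t(s_0)$ is an injective function of $s_0$. The chain rule therefore gives
\[
I(s_t;\mathscr F^{\rm in}_t)=I(s_t;U_{[0,t]})+I(s_0;\mathscr F^{\rm in}_0).
\]
By stationarity $I(s_t;U_{[0,t]})=0$, so $\varphi_t$ almost surely preserves $m_0$. Apply It\^o's formula to the constant process $\int\phi(\varphi_t(x))\,m_0(x)\,dx$ for test functions $\phi$. Its martingale part gives $\dv(m_0V_j)=0$ for $j\ge1$, and its drift then gives $\dv(m_0V_0)=0$.
\end{proof}

On $\R^n$ no probability density is invariant under a nonzero constant field, so $\nu<n$. In Proposition~\ref{prop:network} the density $m$ would have to be constant, while $\dv V_0\not\equiv0$. Thus $\nu<n$ for both model reservoirs.

\section{Capacity Spectrum and Temperature Laws}
\label{sec:laws}

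\subsection{Predictable capacity of large readouts}

For $\sqrt T\le r\le1$ define
\begin{equation}
\label{eq:P}
P_T(r):=\frac1{Z_T}\int_{\sqrt T}^{2r}v^{\nu-1}\,dv\ \asymp\
\begin{cases}
1,&\nu<0,\\
\log(2r/\sqrt T)\big/\log(2/\sqrt T),&\nu=0,\\
r^\nu,&\nu>0.
\end{cases}
\end{equation}
For each fixed $c>0$ we have $\int_{|z|\le cr}\varrho^{\nu-n}\,dz\asymp Z_TP_T(r)$. So $P_T(r)$ is, up to constants, the probability that two replicas lie within distance $r$. The next theorem says that the $k$th eigenvalue is this probability at the resolution $k^{-1/n}$.

\begin{theorem}[Capacity law]
\label{thm:capacity}
Suppose that $\nu<n$. There are $T_0,c>0$ such that, for $0<T\le T_0$,
\begin{align}
\gamma_k&\asymp P_T(k^{-1/n}) &&\text{for }1\le k\le c\,d_T,\label{eq:gamma}\\
\IPC^*(d,T)&\asymp d_*\,P_T(d_*^{-1/n}) &&\text{for all }d\ge1 .\label{eq:cap}
\end{align}
In particular \eqref{eq:main} holds. If $\nu>0$, both estimates also hold at $T=0$, with $d_T=\infty$.
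\end{theorem}

\begin{proof}
Write $P=P_T$ and fix $\nu'$ with $\max\{\nu,0\}<\nu'<n$. We have $r^\nu\le CZ_TP(r)$ and $\int_{2r}^{2r'}v^{\nu-1}dv\le Cr^\nu(r'/r)^{\nu'}$. Therefore
\begin{equation}
\label{eq:growth}
P(r)\le P(r')\le C(r'/r)^{\nu'}P(r)\qquad\text{for }\sqrt T\le r\le r'\le1 .
\end{equation}
For functions supported in $\Omega$, the norms of $L^2(m_T)$ and $L^2(dx)$ are uniformly equivalent. These functions have codimension at most one in $\mathcal H$.

\emph{Upper bounds.} If $\M=\R^n$, multiply $p_T$ by a fixed smooth cutoff that equals one on $\Omega^2$, and regard the result as a kernel on a large torus. The upper bounds in \eqref{eq:replica} are preserved. In both cases we may thus use Fourier series.

Let $\sqrt T\le r\le1$. Suppose that $\phi$ is supported in $\Omega$ and that its Fourier coefficients vanish at all frequencies $|\xi|<1/r$. Split $p_T=p^{\rm near}+p^{\rm far}$ by a smooth cutoff at scale $r$, so that the two parts are supported in $|z|\le2r$ and $|z|\ge r$. By Schur's test, the near part contributes at most $CP(r)\|\phi\|^2$ to $Q_T(\phi)$.

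For the far part, write $\phi=(-\Delta)^n\tilde\phi$ with $\|\tilde\phi\|\le r^{2n}\|\phi\|$, and integrate by parts in $y$. By \eqref{eq:replica}, $|\Delta_y^np^{\rm far}|\le C|z|^{\nu-3n}/Z_T$. Schur's test bounds this contribution by
\[
\frac{Cr^{2n}}{Z_T}\,\|\phi\|^2\int_{|z|\ge r}|z|^{\nu-3n}\,dz\le\frac{Cr^\nu}{Z_T}\|\phi\|^2\le CP(r)\|\phi\|^2 .
\]
We imposed at most $Cr^{-n}$ linear conditions on $\phi$. The min-max principle and \eqref{eq:growth} give
\begin{equation}
\label{eq:upper}
\gamma_k\le CP(k^{-1/n}),\qquad \sum_{j=0}^{k}\gamma_j\le Ck\,P(k^{-1/n})\qquad\text{for }1\le k\le d_T .
\end{equation}
For bounded $k$ the first bound is trivial because $P(1)=1$. The second follows from the first, since $\sum_{j=1}^k(k/j)^{\nu'/n}\le Ck$. For $T>0$, Mercer's theorem bounds the whole trace:
\begin{equation}
\label{eq:trace}
\sum_{j\ge0}\gamma_j\le1+\int_\Omega\frac{p_T(x,x)}{m_T(x)}\,dx\le1+\frac{CT^{(\nu-n)/2}}{Z_T}\le Cd_T\,P(\sqrt T).
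\end{equation}
Equations~\eqref{eq:upper} and~\eqref{eq:trace} give the upper bounds in \eqref{eq:gamma} and \eqref{eq:cap}.

\emph{Lower bounds.} For $d\le d_T$, choose $d$ disjoint cubes $I\subset\Omega$ with sides of order $d^{-1/n}$. Their normalized indicators are orthonormal, so by \eqref{eq:replica}
\begin{equation}
\label{eq:histogram}
\sum_{j=0}^{d-1}\gamma_j\ge\sum_I\frac{\pi_T(I\times I)}{m_T(I)}\ge c\,d\,P(d^{-1/n}).
\end{equation}
Take $d=Nk$ for an integer $N$. Subtracting \eqref{eq:upper}, and using \eqref{eq:growth} and the monotonicity of $\gamma_j$, we find
\[
Nk\,\gamma_k\ge\sum_{j=k}^{Nk-1}\gamma_j\ge\big(cN^{1-\nu'/n}-C\big)\,k\,P(k^{-1/n}).
\]
Fix $N$ so large that the bracket is positive. This proves \eqref{eq:gamma} for $k\le d_T/N$. Choose $T_0<1$ with $d_{T_0}\ge N$. The lower bound in \eqref{eq:cap} follows from $\IPC^*(d,T)\ge k\gamma_k$ with $k=\max\{1,\lfloor d_*/N\rfloor\}$.
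\end{proof}

By \eqref{eq:histogram}, a histogram with $\lfloor d_*\rfloor$ equal bins already has capacity of the optimal order once $d_*$ is large. Adapting the features to the dynamics can gain only a constant factor.

\begin{corollary}[Zero temperature and trial averaging]
\label{cor:zero}
At $T=0$, the total capacity $\sum_{k\ge1}\gamma_k$ is zero if $\nu=n$ and infinite otherwise. If $0<\nu<n$ and the features are averaged over $R$ conditionally independent trials, then for large $R$ the number of eigentasks with capacity at least $\frac12$ is of order $R^{n/\nu}$.
\end{corollary}

\begin{proof}
If $\nu\le0$, every $\gamma_k$ equals one by Theorem~\ref{thm:replica}. If $0<\nu<n$, then $\gamma_k\asymp k^{-\nu/n}$, which is not summable. The case $\nu=n$ is Corollary~\ref{cor:conservative}. Averaging keeps the predictable covariance and divides the innovation covariance by $R$. It therefore replaces $\gamma_k$ by $\gamma_k/(\gamma_k+(1-\gamma_k)/R)$, which is at least $\frac12$ exactly when $\gamma_k\ge1/(R+1)$.
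\end{proof}

\subsection{Innovation capacity of a fixed readout}

The next result needs no window. It applies, for example, to the position and velocity of the Duffing oscillator.

\begin{theorem}[Nonlinear temperature law]
\label{thm:fixed}
Let $X=\phi(s)$, where $\phi:\M\to\R^d$ is smooth and nonconstant and has a polynomially bounded derivative. For $0<T\le\frac12$, with constants that may depend on $\phi$,
\begin{equation}
\label{eq:fixed}
\IC(T)\asymp\frac1{Z_T}\int_{\sqrt T}^2v^{\nu+1}\,dv .
\end{equation}
In particular \eqref{eq:main-fixed} holds.
\end{theorem}

\begin{proof}
Discard components of $\phi$ until the rest are linearly independent modulo constants. They are then independent on some compact set. Since $m_T\ge c$ there and $m_T$ has uniformly bounded moments, their covariance matrix is bounded above and below uniformly in $T$. By \eqref{eq:capacities},
\[
\IC\asymp\int|\phi(x)-\phi(y)|^2\,d\pi_T .
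\]

For $x$ near a point where $D\phi\ne0$, we have $|\phi(x+z)-\phi(x)|\ge c|z|$ for all small $z$ in a fixed open cone. The lower bound in \eqref{eq:fixed} follows from \eqref{eq:replica}.

For the upper bound, $|\phi(x)-\phi(y)|^2\le\Theta\min\{\varrho^2,1\}$ with $\Theta$ tempered. Apply Lemma~\ref{lem:moments} on the shells $r/2\le\varrho\le r$, for dyadic $r\in[\sqrt T,1]$. Apply it also, with $r=1$, on $\{\varrho\ge1\}$, where $D_1$ is bounded by a tempered function. The integral is then at most $C\sum_rr^2M(r)\le C\sum_rr^{\nu+2}/Z_T$, which proves \eqref{eq:fixed}. Evaluating the two integrals in \eqref{eq:fixed} gives \eqref{eq:main-fixed}.
\end{proof}

When $-2<\nu<0$, the state at $T=0$ is a function of the input history, yet $\IC(T)$ has infinite slope at $T=0$. Rare stretches of input amplify thermal errors to macroscopic size, and these events dominate the innovation. No model with an innovation covariance polynomial in $T$ can describe this regime.

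The regime does occur. In \eqref{eq:example} with $n=2$, add independent inputs along $2\sqrt w\,e_j\cos s_j$ and $\sqrt w\,\xi\cos(\xi\cdot s)$, for $j=1,2$ and $\xi=(1,\pm1)$, and along the same fields with sines. The diffusion matrix of $\zeta$ becomes $(1+2w)|\zeta|^2I+4w\,\zeta\zeta^\top$. Hence $2\Lambda(\theta)=(1+6w)\theta^2-4w\theta$ and $\nu=-4w/(1+6w)$.

\section{Conclusion}

For a controllable nonlinear reservoir, the state dimension $n$ and the exponent $\nu$ determine how the readout rank is shared between $\IPC$ and $\IC$. The top Lyapunov exponent locates the edge of chaos, but the exponents on either side depend on the fluctuations of the stretching rate, through $\nu$. Temperature limits the number of useful features to $T^{-n/2}$. In the chaotic phase the spectrum below that limit is $\gamma_k\asymp k^{-\nu/n}$, so a single run performs only boundedly many orthogonal tasks well, while $R$ averaged runs at zero temperature resolve about $R^{n/\nu}$. Since $\nu$ is defined by the linearized zero-temperature dynamics, these predictions can be tested without fitting any exponent to capacity data.

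The results have limits. The constants depend on the reservoir, so we make no claim that is uniform in $n$ or along a family of reservoirs crossing the edge of chaos. The input is white and unmodulated, and on $\R^n$ the upper bounds for large readouts require a finite dynamic range. We have not computed $\nu$ for the Duffing oscillator. Reservoirs with inputs from a finite alphabet lie outside the method, because their replica laws need not have densities at zero temperature.

\appendix
\section{Technical assumptions and auxiliary results}
\label{app:assumptions}

Consider a diffusion with generator $Y_0+\frac12\sum_{j\ge1}Y_j^2$ on a manifold. Let $\mathcal I$ be the smallest $C^\infty$-module of vector fields that contains the $Y_j$ with $j\ge1$ and is stable under brackets with all $Y_j$, $j\ge0$. It is a Lie algebra. We call the diffusion \emph{controllable} if $\mathcal I$ spans every tangent space and if, from every starting point, the solutions of $\dot w=Y_0(w)+\sum_{j\ge1}u_j(t)Y_j(w)$ with piecewise smooth controls reach a dense set.

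\begin{assumption}[Controllability]
\label{asmp:control}
The replica pair at $T=0$ is controllable on $\{(x,y):x\ne y\}$. The linearized pair \eqref{eq:Lhat} is controllable on $\M\times(\R^n\setminus\{0\})$. The input fields $V_1,\dots,V_q$ take their values in the span of the $B_i$.
\end{assumption}

\begin{assumption}[Confinement]
\label{asmp:confine}
If $\M=\TT^n$, nothing is assumed and we put $H\equiv1$. If $\M=\R^n$, the fields $V_1,\dots,V_q$ are constant, and there is a smooth convex $H\ge1$ with compact sublevel sets such that, for $0\le T\le1$,
\begin{equation}
\mathcal L_TH\le C-cH,\qquad
\sum_{j\ge1}(V_j\cdot\nabla H)^2+\sum_i(B_i\cdot\nabla H)^2\le CH,\qquad
\sum_{l=1}^3|D^lV_0|\le C\sqrt H .
\end{equation}
Here $\mathcal L_T$ is the generator of \eqref{eq:sde}.
\end{assumption}

After changing $c$, we have for all small $\varepsilon>0$
\begin{equation}
\label{eq:exp-lyap}
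\mathcal L_Te^{\varepsilon H}\le\varepsilon(C-cH)\,e^{\varepsilon H}.
\end{equation}
A single replica is controllable, by projection. It follows that $m_T$ exists, is unique, and integrates $e^{\varepsilon H}$ uniformly in $T$.

We quote three standard results.

\emph{(F1) Hypoelliptic estimates}~\cite{hormander1967,kohn1973}. Suppose that $Y_0,Y_1,\dots$ and their brackets span, and let $c_0$ be smooth. Then solutions of $(Y_0+\frac12\sum_{j\ge1}Y_j^2+c_0)h=0$ are smooth, and their $C^l$ norms on a compact set are bounded by a constant times their $L^1$ norm on a neighborhood. The constant depends on the operator only through finitely many derivatives of its coefficients and a lower bound for the spanning brackets. It is therefore uniform along a sequence converging in $C^\infty_{\rm loc}$ to such an operator. For a controllable diffusion this applies to the generator, to its adjoint and to the parabolic operator.

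\emph{(F2) Support and maximum principle}~\cite{stroock1972,krener1974}. A diffusion follows any control trajectory closely with positive probability. If a smooth nonnegative solution of the stationary Fokker-Planck equation vanishes at $w$, it vanishes at every point that can be steered to $w$. When the brackets span, the set of these points has nonempty interior.

\emph{(F3) Krein-Rutman theorem}~\cite{nagel1986}. An irreducible, positive, strongly continuous semigroup on a space $C_0(S)$ that is compact for $t>0$ has a dominant, algebraically simple eigenvalue, with strictly positive eigenfunction and eigenfunctional.

\begin{lemma}[Controllability with thermal noise]
\label{lem:thermal}
For $T>0$ the pair is controllable on $\M^2$. For $\tau>0$ the diffusion with generator $\hat L+2\tau\sum_i(B_i\cdot\partial_\zeta)^2$ is controllable on $\M\times\R^n$.
\end{lemma}

\begin{proof}
Consider the fields $Y$ on $\M$ for which $Y(y)\cdot\partial_y$, or in the second case $Y(x)\cdot\partial_\zeta$, lies in $\mathcal I$. They form a module that contains the $B_i$, and hence $V_1,\dots,V_q$. It is stable under brackets with $V_0,\dots,V_q$. Since a single replica is controllable, this module spans. For the same reason $\mathcal I$ projects onto all $x$ directions, so $\mathcal I$ spans. A thermal control moves any point off the diagonal or off $\{\zeta=0\}$, and Assumption~\ref{asmp:control} then gives a dense reachable set.
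\end{proof}

The last lemma extends the eigenfunction construction of~\cite{arnold1986,baxendale1988} to our setting and supplies the growth bounds used in Sec.~\ref{sec:replica}.

\begin{lemma}[A logarithmic coordinate for the separation]
\label{lem:phase}
The limit $\Lambda$ in \eqref{eq:Lambda} exists, does not depend on the starting point, and is analytic and convex. If $\lambda\ne0$, there is exactly one $\nu\ne0$ with $\Lambda(-\nu)=0$, and it has the sign of $\lambda$. Put $\nu=0$ if $\lambda=0$. There is a smooth function $f=\log|\zeta|+\chi(x,\zeta/|\zeta|)$ such that
\begin{equation}
\hat Lf=\nu\,\hat G(f),\qquad \hat G(f)\not\equiv0,
\end{equation}
and such that $e^{|\chi|}$ and the derivatives of $\chi$ of orders one and two are tempered.
\end{lemma}

\begin{proof}
\emph{Eigenfunctions.} Fix a small $\varepsilon>0$. Let $\mathcal B$ be the space of continuous $\psi$ on $S=\M\times S^{n-1}$ for which $\psi e^{-\varepsilon H}$ vanishes at infinity, with the weighted supremum norm. For $|\zeta_0|=1$ define
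\[
\mathsf P_t^\theta\psi(x_0,\zeta_0)=\E\big[|\zeta_t|^\theta\,\psi(x_t,\zeta_t/|\zeta_t|)\big].
\]
On $\R^n$ we have $|\log|\zeta_t||\le C\mathcal A_t$, where $\mathcal A_t:=\int_0^t\sqrt{H(x_v)}\,dv\ge t$. Apply \eqref{eq:exp-lyap} with the time-dependent parameter $\varepsilon e^{-c(t-v)/2}$, $0\le v\le t$. For every $a$ and all $t\le1$ this gives
\[
\E\,e^{\varepsilon H(x_t)+a\mathcal A_t}\le C_a\exp\big(\varepsilon e^{-ct/2}H(x_0)\big).
\]
On the torus all moments of $|\zeta_t|^{\pm1}$ are bounded for $t\le1$. In both cases $\mathsf P_t^\theta$ is a strongly continuous semigroup on $\mathcal B$ that is entire in $\theta$. For $t>0$ it maps the unit ball to functions that are uniformly small at infinity in the weighted norm, and locally equicontinuous by (F1). So it is compact. For real $\theta$ it is positive, and irreducible by (F2).

By (F3) there is a positive eigenfunction $\psi_\theta$, which we normalize to equal one at a fixed point. Dominance shows that its eigenvalue is $e^{t\Lambda(\theta)}$, with $\Lambda$ as in \eqref{eq:Lambda}. Both $\Lambda$ and $\psi_\theta$ are analytic in $\theta$ because the eigenvalue is simple and isolated, and $\Lambda$ is convex by H\"older's inequality. Every smaller $\varepsilon$ gives the same $\psi_\theta$, so $\psi_\theta$ and $\partial_\theta\psi_\theta$ are tempered. The function $g_\theta=|\zeta|^\theta\psi_\theta$ satisfies
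\begin{equation}
\label{eq:eigen}
\E\,g_\theta(x_t,\zeta_t)=e^{t\Lambda(\theta)}g_\theta(x_0,\zeta_0).
\end{equation}

\emph{The root.} Fix a small ball $O\subset S$. By controllability, (F2) and compactness, there is $c>0$ with the following property. From any point over $\bar O$, with probability at least $c$, the process returns to $O$ with $|\zeta|$ multiplied by more than $e$. The same holds with a factor less than $1/e$. If $\Lambda(\theta)\le0$, then $g_\theta(x_t,\zeta_t)$ is a nonnegative supermartingale. The maximal inequality, applied to $k$ successive returns, gives $c^k\le Ce^{-|\theta|k}$ for all $k$. So $\Lambda(\theta)>0$ whenever $|\theta|>\log(1/c)$. Since $\Lambda$ is convex and $\Lambda(0)=0$, the claims about $\nu$ follow.

\emph{The function $f$.} If $\nu\ne0$, put $g=g_{-\nu}$ and $f=-\nu^{-1}\log g$. If $\nu=0$, put $g=f=\partial_\theta g_\theta|_{\theta=0}$. In both cases \eqref{eq:eigen} shows that $g(x_t,\zeta_t)$ is a martingale. Thus $\hat Lg=0$, the function $g$ is smooth by (F1), and $\hat Lf=\nu\hat G(f)$. If $\hat G(f)$ vanished identically, we would have $\hat V_jf=0$ for $j\ge1$ and then also for $j=0$. The nonconstant function $f$ would be constant along all control trajectories, which is impossible.

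\emph{Growth.} Only $\M=\R^n$ needs an argument. Given a large $a$ and a small $\varepsilon$, choose a smooth compactly supported $\kappa\ge0$ on $\R^n$ with $a\sqrt H+\varepsilon(C-cH)\le\kappa$. Put $\mathcal E_t=\exp(-\int_0^t\kappa(x_v)\,dv)$. By \eqref{eq:exp-lyap},
\begin{equation}
\label{eq:killed}
\E\big[\mathcal E_t\,e^{\varepsilon H(x_t)+a\mathcal A_t}\big]\le e^{\varepsilon H(x_0)} .
\end{equation}
For large $a$ this implies that $\E\,\mathcal E_t$ and $\E[\mathcal E_t\,|g(x_t,\zeta_t)|]$ tend to zero. The martingale property then gives
\begin{equation}
\label{eq:representation}
g(x_0,\zeta_0)=\int_0^\infty\E\big[\mathcal E_t\,\kappa(x_t)\,g(x_t,\zeta_t)\big]\,dt,\qquad
1=\int_0^\infty\E\big[\mathcal E_t\,\kappa(x_t)\big]\,dt .
\end{equation}
The right side involves $g$ only for $x$ in the compact support of $\kappa$.

The noise is additive, so by Gr\"onwall's inequality the derivatives of $x_t$ in $x_0$, up to third order, are at most $Ce^{C_1\mathcal A_t}$. For $|\zeta_0|=1$ it follows that the first two derivatives of the first integrand in $(x_0,\zeta_0)$ are at most $C_\kappa\,\mathcal E_t\,e^{C_2\mathcal A_t}$, where $C_2$ does not depend on $\kappa$. Take $a\ge C_2+1$. By \eqref{eq:killed} and $\mathcal A_t\ge t$, the first two derivatives of $g$ on $|\zeta|=1$ are $O(e^{\varepsilon H})$.

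Finally, \eqref{eq:representation} expresses $g$ as an average. Apply Jensen's inequality with $v\mapsto1/v$ if $\nu\ne0$, and with $v\mapsto e^{|v|}$ if $\nu=0$. The same estimate shows that $1/g$, respectively $e^{|g|}$, is $O(e^{\varepsilon H})$ on $|\zeta|=1$. Since $\varepsilon$ was arbitrary, $e^{|\chi|}$ and the first two derivatives of $\chi$ are tempered.
\end{proof}

\end{document}
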